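\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\bd}{bd}

\begin{document}

\title{Identifiability of Minimum-Volume NMF\\ from a Single Trace Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a spectrogram that is a sum of nonnegative rank-one sources, we consider the problem of recovering these sources by minimum-volume nonnegative matrix factorization (NMF). Leplat, Gillis and Ang showed that, when the columns of the dictionary sum to one, sufficiently scattered activations guarantee exact recovery. The known proof passes to dual cones and then combines Hadamard's inequality with the arithmetic-geometric mean inequality. We give a direct proof: one singular value decomposition produces a nonnegative matrix, and the theorem follows from the sign of its trace and from $\log t\leq t-1$. Neither cone duality nor Hadamard's inequality is needed. The same computation applies to some activations that are not sufficiently scattered. We also show by an example that the scattering assumption must refer to the normalized factorization, as it does in the original proof.
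\end{abstract}

\begin{IEEEkeywords}
nonnegative matrix factorization, minimum volume, identifiability, sufficiently scattered condition
\end{IEEEkeywords}

\section{Introduction}

Single-channel audio source separation asks for the individual sounds that make up one recording. A common model writes the amplitude spectrogram $V\in\mathbb{R}^{F\times N}_+$ as $V=WH$, where the $K$ columns of the dictionary $W$ are the spectra of the sources and the $K$ rows of $H\geq0$ are their activations. Many such nonnegative matrix factorizations (NMF) may fit the same data. Minimum-volume (min-vol) NMF selects one whose dictionary spans the least volume, and the model is called identifiable when this choice returns the true sources.

Throughout, $e$ is the all-one vector, $e_k$ is the $k$th coordinate vector, and inequalities between matrices are entry-wise. We take $K\geq2$, since a rank-one factorization is always unique up to scaling.

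\subsection{Identifiability proofs for min-vol NMF}\label{sec:previous}

The usual hypothesis is the sufficiently scattered condition (SSC) of~\cite{huang}. Under versions of it, identifiability was proved for the normalization $H^Te=e$ in~\cite{fu2015,lin2015}, for $He=e$ in~\cite{fu2018}, and for $W^Te=e$ by Leplat, Gillis and Ang~\cite[Theorem~1]{lga}; see also~\cite[Chapter~4]{book}. The last of these results is our subject.

The simplest proof we know of is that of~\cite{lga}, which adapts~\cite{fu2018}; the same scheme is used in recent work such as~\cite[Theorem~4.2]{saha}. It bounds the determinant of the matrix $A$ that relates two factorizations, in four steps:
\begin{enumerate}
\item[(i)] the dual of the second-order cone in the SSC is identified as $\{a \mid e^Ta\geq\|a\|_2\}$;
\item[(ii)] since duality reverses inclusions, the rows of $A$ belong to this dual cone;
\item[(iii)] Hadamard's inequality then bounds $|\det A|$ by the product of the row sums of $A$;
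\item[(iv)] the arithmetic-geometric mean (AM-GM) inequality bounds this product by one.
\end{enumerate}

\subsection{Contribution and outline of the paper}

We remove steps (i)--(iii). In their place, we observe that $A(ee^T-Q)\geq0$ for every orthogonal matrix $Q$, and we take the trace for one well-chosen $Q$. Step (iv) remains, in the form $\log t\leq t-1$. The earlier proof is not long, so the gain lies mainly in what has to be known: ours uses no result of convex analysis and no determinant inequality, and its only tool is the singular value decomposition (SVD).

Several ingredients have precedents. The reduction to $A$ and the final use of the SSC are those of~\cite{fu2015,fu2018,lga}. For $Q=I$, the matrix $ee^T-Q$ appears in a necessary condition for the SSC~\cite[p.~119]{book},~\cite{luce}. Bounding a volume through a sum of semi-axes is the classical way to prove the converse of John's ellipsoid theorem; see Ball~\cite{ball}. For two other factorization criteria, John's theorem is applied in~\cite{lin2018}, and the trace of a Gram matrix is bounded, after passing to polar sets, in~\cite{abdolali}. What is new, as far as we are aware, is the use of $ee^T-Q$ as a certificate for min-vol NMF.

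Section~\ref{sec:model} states the theorem and contains the whole proof. Section~\ref{sec:beyond}, which is not needed for that proof, shows that the argument still works in a case where step (ii) fails.

\section{Minimum-volume NMF with a normalized dictionary}\label{sec:model}

Section~\ref{sec:geo} recalls the SSC and extracts the one geometric fact we need. Section~\ref{sec:iden} proves identifiability; see Theorem~\ref{mainth}.

\subsection{Geometry of the sufficiently scattered condition}\label{sec:geo}

Write $\cone(H)=\{H\theta\mid\theta\geq0\}$ and
\[
\mathcal{C}=\big\{x\in\mathbb{R}^K \mid e^Tx\geq\sqrt{K-1}\,\|x\|_2\big\}.
\]

\begin{definition}[\cite{huang}]\label{def:ssc}
A matrix $H\in\mathbb{R}^{K\times N}_+$ satisfies the SSC if
\begin{enumerate}
\item $\mathcal{C}\subseteq\cone(H)$, and
\item every vector $a$ with $a^TH\geq0$ and $e^Ta=\|a\|_2$ is a nonnegative multiple of some $e_k$.
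\end{enumerate}
\end{definition}

We call these conditions SSC1 and SSC2. They are those of~\cite[Definition~2]{lga}, where the set of vectors $a$ in SSC2 is denoted $\cone(H)^*\cap\bd\mathcal{C}^*$.

\begin{lemma}\label{lem:sphere}
If $\|e-x\|_2=1$, then $x\in\mathcal{C}$.
\end{lemma}
\begin{proof}
Expanding $\|e-x\|_2^2=1$ gives
\[
2e^Tx=(K-1)+\|x\|_2^2\geq2\sqrt{K-1}\,\|x\|_2. \qedhere
\]
\end{proof}

\subsection{Normalization and identifiability}\label{sec:iden}

In the noiseless case, the model of~\cite{lga} is
\begin{equation}\label{eq:minvol}
\begin{aligned}
\min_{W\in\mathbb{R}^{F\times K},\,H\in\mathbb{R}^{K\times N}}\ &\logdet(W^TW)\\
\text{such that}\quad &V=WH,\\
&W^Te=e,\ H\geq0.
\end{aligned}
\end{equation}
As in the proof given there, the true factors are written in the scaling that~\eqref{eq:minvol} imposes; see Remark~\ref{rem:scaling}.

\begin{theorem}[{\cite[Theorem~1]{lga}}]\label{mainth}
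Let $V=W^{\#}H^{\#}$ have rank $K$, where $e^TW^{\#}=e^T$ and $H^{\#}\in\mathbb{R}^{K\times N}_+$ satisfies the SSC. Then the optimal solutions of~\eqref{eq:minvol} are exactly the pairs $(W^{\#}\Pi^T,\Pi H^{\#})$ with $\Pi$ a permutation matrix.
\end{theorem}

\begin{proof}
Let $(W,H)$ be feasible. As $\rank(V)=K$, the columns of $W$ and those of $W^{\#}$ are two bases of the column space of $V$. Hence $W^{\#}=WA$ for an invertible $A$, so that $AH^{\#}=H\geq0$, $e^TA=e^T$, and
\[
\logdet(W^TW)=\logdet({W^{\#}}^TW^{\#})-2\log|\det A|.
\]

Take an SVD $A=U\diag(\sigma)Z^T$ and let $Q=ZU^T$, so that $\tr(AQ)=\sum_k\sigma_k$. The columns of $Q$ have norm one. By Lemma~\ref{lem:sphere} and SSC1, those of $ee^T-Q$ lie in $\cone(H^{\#})$, hence $A(ee^T-Q)\geq0$. Since $\tr(Aee^T)=e^TAe=K$,
\begin{equation}\label{eq:key}
\begin{aligned}
\log|\det A|&=\sum_k\log\sigma_k\leq\sum_k(\sigma_k-1)\\
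&=-\tr\big(A(ee^T-Q)\big)\leq0.
\end{aligned}
\end{equation}
Thus $(W^{\#},H^{\#})$ and its permutations are optimal.

If $(W,H)$ is optimal too, then~\eqref{eq:key} is tight, so all $\sigma_k=1$ and $A$ is orthogonal. Then $Ae=AA^Te=e$, so each row $a^T$ of $A$ satisfies $e^Ta=1=\|a\|_2$ as well as $a^TH^{\#}\geq0$. By SSC2 each row is a coordinate vector, and the invertible matrix $A$ is a permutation matrix.
\end{proof}

\begin{remark}[Scaling of the true factors]\label{rem:scaling}
The statement in~\cite{lga} assumes $W^{\#}\geq0$ and concludes up to permutation and scaling; its proof sets $e^TW^{\#}=e^T$ without loss of generality. For any $W^{\#}\geq0$ of rank $K$, the matrix $D=\diag({W^{\#}}^Te)$ has a positive diagonal, and Theorem~\ref{mainth} applied to $(W^{\#}D^{-1},DH^{\#})$ gives that conclusion. In both proofs, it is therefore the normalized factor $DH^{\#}$ that has to satisfy the SSC. No proof can avoid this: if the SSC is assumed only before normalization, the statement is false. Appendix~\ref{app:scaling} gives a counterexample with $K=3$.
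\end{remark}

\begin{remark}[Weaker assumptions]
The proof does not use $W^{\#}\geq0$. It also works under the weaker form of SSC2 from~\cite{fu2015}, in which permutation matrices are the only orthogonal matrices whose cone contains $\cone(H^{\#})$. Indeed, once $A$ is orthogonal, $H^{\#}=A^TH$ gives $\cone(H^{\#})\subseteq\cone(A^T)$.
\end{remark}

\section{Beyond the sufficiently scattered condition}\label{sec:beyond}

The proof recalled in Section~\ref{sec:previous} bounds the norm of each row of $A$, whereas~\eqref{eq:key} only needs $K$ points of $\cone(H^{\#})$. These points can be translated together: since $e^TA=e^T$, the trace in~\eqref{eq:key} is unchanged if $ee^T$ is replaced by $ye^T$ with $e^Ty=K$. To illustrate this freedom, consider a weak source whose share of a time frame is at most $t$, that is, activations in the polyhedral cone
\[
\mathcal{T}_t=\{x\in\mathbb{R}^K_+\mid x_K\leq t\,e^Tx\}.
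\]

\begin{proposition}\label{prop:weak}
Theorem~\ref{mainth} remains true if the SSC is replaced by the assumption that $\mathcal{T}_t\subseteq\cone(H^{\#})$ for some $t>\sqrt2/(K-\sqrt K)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

For $K\geq12$, this allows values $t<2/K$. Take such a $t$ and $\cone(H^{\#})=\mathcal{T}_t$. The vector $a=te-e_K$ satisfies $a^TH^{\#}\geq0$, but
\[
(e^Ta)^2-\|a\|_2^2=t(K-1)(tK-2)<0.
\]
So the inclusion of dual cones used in step (ii) fails, and with it the SSC, while the trace argument still identifies the sources.

\section{Conclusion and Perspectives}

We have derived the identifiability of min-vol NMF with a normalized dictionary from the nonnegativity of the trace of $A(ee^T-Q)$. We have also specified the scaling in which the SSC must hold. Two questions seem natural:
\begin{itemize}
\item Which cones contain, for every orthogonal $Q$, the columns of some matrix $ye^T-Q$ with $e^Ty=K$?
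\item The slack in the first inequality of~\eqref{eq:key} is the Itakura-Saito divergence $\sum_k(\sigma_k-\log\sigma_k-1)$, which measures how far $A$ is from being orthogonal. Can it shorten the analysis of the noisy case in~\cite{barbarino}?
\end{itemize}

\appendices

\section{The SSC must hold after normalization}\label{app:scaling}

Let $W^{\#}=\diag(9,9,1)$ and
\[
H^{\#}=\begin{pmatrix}1&0&1&0\\0&1&0&1\\0&0&3&3\end{pmatrix}.
\]
Then $V=W^{\#}H^{\#}$ has rank $3$, and
\[
\cone(H^{\#})=\{x\geq0\mid x_3\leq3(x_1+x_2)\}.
\]

To check SSC1, let $x\in\mathcal{C}$. We have $e^Tx\geq0$ and
\[
(e^Tx)^2\geq2\|x\|_2^2\geq(e^Tx-x_3)^2+2x_3^2,
\]
that is, $x_3(2e^Tx-3x_3)\geq0$. Hence $0\leq x_3\leq\frac23e^Tx$. By symmetry $x\geq0$, and $x_3\leq2(x_1+x_2)$ shows that $x\in\cone(H^{\#})$.

To check SSC2, let $a^TH^{\#}\geq0$ and $e^Ta=\|a\|_2$. Then $a_1,a_2\geq\max(0,-3a_3)$ and
\[
a_1a_2+a_1a_3+a_2a_3=0.
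\]
If $a_3<0$, this gives $a_3^2=(a_1+a_3)(a_2+a_3)\geq4a_3^2$, which is impossible. So $a\geq0$, and the displayed equation leaves at most one nonzero entry.

Thus $W^{\#}\geq0$ and $H^{\#}$ satisfies the SSC. However, the pair
\[
W=\frac12\begin{pmatrix}3&0&0\\-1&2&1\\0&0&1\end{pmatrix},\quad
H=\begin{pmatrix}6&0&6&0\\3&9&0&6\\0&0&6&6\end{pmatrix}
\]
is feasible for~\eqref{eq:minvol}, with objective value $2\log(3/4)<0$. A permuted and scaled copy of $W^{\#}$ with unit column sums is a permutation matrix, whose objective value is $0$. No such copy is optimal.

Adding the constraint $W\geq0$ does not help. Multiply $V$, $W^{\#}$ and $W$ on the left by $(I+ee^T)/4$. This preserves column sums, shifts both objective values by the same constant, and turns $W$ into $(W+ee^T)/4\geq0$.

\section{Proof of Proposition~\ref{prop:weak}}\label{app:weak}

Define $A$, $\sigma$ and $Q$ as in the proof of Theorem~\ref{mainth}, and let $a_k^T$ be the $k$th row of $A$. Let $m\leq1$ be the largest entry of the last row of $Q$, and set
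\[
y=e+(1-m)(e_1-e_K),\qquad x^{(k)}=y-Qe_k.
\]
Then $e^Ty=K$, $y_K=m$, and $y_i\geq1$ for $i<K$, so $x^{(k)}\geq0$. The last entry of $x^{(k)}$ is a difference of two entries of a unit vector, hence at most $\sqrt2$, while $e^Tx^{(k)}\geq K-\sqrt K$. Therefore $x^{(k)}_K<t\,e^Tx^{(k)}$. In particular $x^{(k)}\in\mathcal{T}_t$, so $Ax^{(k)}\geq0$ and
\[
K-\sum_k\sigma_k=\tr\big(A(ye^T-Q)\big)=\sum_ka_k^Tx^{(k)}\geq0.
\]
As in~\eqref{eq:key}, $\log|\det A|\leq0$, so the true factors and their permutations are optimal.

Equality forces $A$ to be orthogonal and $a_k^Tx^{(k)}=0$ for all $k$. For small $\varepsilon>0$ and all $i,k$, we still have $x^{(k)}+\varepsilon e_i\in\mathcal{T}_t$, so
\[
0\leq a_k^T(x^{(k)}+\varepsilon e_i)=\varepsilon A_{ki}.
\]
The $K$ rows of $A$ are thus nonnegative and orthonormal. They have disjoint supports, and $A$ is a permutation matrix. \hfill$\square$

\end{document}
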